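\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\cond}{cond}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{An elementary stability proof for multivariate Vandermonde matrices with logarithmically separated nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Kunis, Nagel and Strotmann for the smallest singular value of a Vandermonde matrix with frequencies in $\{0,\dots,N-1\}^d$ and nodes on the $d$-dimensional torus that are $q$-separated in the maximum norm.
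The proof rests on the geometric sum and Gershgorin's theorem, and it yields more than the original.
If $qN\ge 4+2\log d$, the smallest singular value is at least $\frac12\big(N-(2+2\log d)/q\big)^{d/2}$.
Under the original assumption $q(N-1)\ge(8\log d+14)/\pi$, it is therefore at least $\frac12(N/5)^{d/2}$, and the condition number grows at most exponentially with the dimension.
\end{abstract}

\section{Introduction}

Recovering an exponential sum from finitely many samples leads to a Vandermonde matrix with nodes on the unit circle, whose smallest singular value controls the effect of noise.
For well-separated nodes in one variable, this value is estimated sharply in \cite{Mo15,AuBo19}.

In $d$ variables, one asks how the product of the separation $q$ and the bandwidth $N$ has to grow with $d$.
Kunis and Potts \cite{KuPo07} proved full rank by diagonal dominance when this product grows linearly.
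Kunis, M\"oller, Peter and von der Ohe \cite{KMPO18} reached logarithmic growth by means of a compactly supported function whose Fourier transform changes sign on an $\ell^p$-sphere.
Kunis, Nagel and Strotmann \cite{KNS21} turned this into an explicit bound.
Their proof evaluates that function and its transform in terms of the gamma function, estimates the quotient by the Gautschi--Wendel inequality and Stirling's formula, and concludes by Poisson summation.
Later work treats linear growth via box minorants \cite{Li24}, radial weights \cite{GFL26}, and clustered nodes \cite{DiBa26}.
We know of no simpler proof of the logarithmic result.

We show here that diagonal dominance already suffices in the logarithmic regime, so that none of this machinery is needed.
A cube of side $q$ holds at most one node.
Hence, for a tensor product kernel, each absolute row sum of the kernel matrix is bounded by the $d$-th power of a \emph{univariate} sum.
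It is enough that this sum be $1+c/d$ with a small constant $c$, and a product of about $\log d$ Dirichlet kernels achieves that.
The outcome is Theorem~\ref{thm:main}.
It contains the main theorem of \cite{KNS21} and removes the factor $(1+\log d)^{-d/4}$ from it, see Corollary~\ref{cor:KNS} and Table~\ref{tab:comparison}.

The closest earlier argument is that of \cite[Sect.~4]{KuPo07}, from which we take the weighted Gram matrix, Gershgorin's theorem, the packing by cubes, and powers of the Dirichlet kernel.
There, only one factor of the tensor product is kept and the nodes are counted in shells, which forces a kernel of order larger than $d$.
We keep all factors; a similar summation for a bivariate kernel occurs in \cite{CaFe14}.
A smoothness order proportional to $\log d$ goes back to \cite{KMPO18}, and the weights are removed as in the proof of \cite[Thm.~4.2]{KNS21}.
Flattening a window by convolution with a box is a standard device in filter design, see e.g.\ \cite{HIKP12}.

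\section{Preliminaries and previous results}

Let $d,N\in\N=\{1,2,\dots\}$ and $\T:=\R/\Z$, and let $\log$ be the natural logarithm.
Distinct nodes $\bs t_1,\dots,\bs t_M\in\T^d$ have the \emph{separation distance}
\[
 q:=\min_{j\ne\ell}\ \min_{\bs p\in\Z^d}\|\bs t_j-\bs t_\ell+\bs p\|_\infty
\]
and the \emph{Vandermonde matrix}
\begin{equation}\label{eq:A}
 \bs A:=\big(\e^{2\pi i\,\bs\nu\cdot\bs t_j}\big)_{j=1,\dots,M;\ \bs\nu\in\{0,\dots,N-1\}^d}\in\C^{M\times N^d}.
\end{equation}
We write $\smin(\bs A)$ and $\smax(\bs A)$ for the minimum and maximum of $\|\bs A^*\bs u\|_2$ over unit vectors $\bs u\in\C^M$, and $\cond(\bs A):=\smax(\bs A)/\smin(\bs A)$.
A single node gives $\smin(\bs A)=N^{d/2}$ and nothing is left to prove.
We therefore assume $M\ge2$, so that $0<q\le\frac12$.

Part (i) of the next theorem is the result we reprove.
Parts (ii) and (iii) are used only in Section~\ref{sec:further}.

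\begin{thm}[{\cite[Thms.~3.5 and 2.1]{KNS21}}]\label{thm:known}
The matrix \eqref{eq:A} has the following properties.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:KNScond}
 q(N-1)\ge\frac{8\log d+14}{\pi},
\end{equation}
then
\begin{equation}\label{eq:KNSbound}
 \smin(\bs A)\ge\frac1{\sqrt2}\left(\frac{\sqrt2}{3\e^2}\cdot\frac1{\sqrt{\log d+1}}\right)^{d/2}(N-1)^{d/2}.
\end{equation}
\item[(ii)] If $qN>1$, then $\smax(\bs A)\le(N+1/q)^{d/2}$.
\item[(iii)] If the nodes form the grid $\frac1L\{0,\dots,L-1\}^d$ with $2\le L\le N$, then $q=1/L$ and $\smin(\bs A)=(L\lfloor N/L\rfloor)^{d/2}$.
\end{enumerate}
\end{thm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||c|c}
 & assumption & $\smin(\bs A)(N-1)^{-d/2}\ge$\\
\hline\hline
\cite[Cor.~4.7]{KuPo07} & $qN>2d$, $N$ even & is positive\\
\hline
\cite{KMPO18} & $q(N-1)>3+2\log d$ & is positive\\
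\hline
\cite[Thm.~3.5]{KNS21} & \eqref{eq:KNScond} & $\frac1{\sqrt2}\,15.7^{-d/2}(1+\log d)^{-d/4}$\\
\hline
Corollary~\ref{cor:KNS} & \eqref{eq:KNScond} & $\frac12\,5^{-d/2}$\\
\hline
Theorem~\ref{thm:main} & $qN\ge4+2\log d$ & $\frac12(2+\log d)^{-d/2}$
\end{tabular}
\caption{Separation conditions and the resulting estimates for the smallest singular value.}
\label{tab:comparison}
\end{table}

\section{Main result via diagonal dominance}

Our kernel consists of $r$ short Dirichlet kernels, which provide decay, and one further Dirichlet kernel, which takes up the remaining bandwidth and keeps the coefficients small.

\begin{definition}\label{def:K}
For $n\in\N$, let $D_n(t):=\frac1n\sum_{\nu=0}^{n-1}\e^{2\pi i\nu t}$.
Given $r\in\N$ with $2r<qN$, we set
\[
 n:=\lceil 2/q\rceil,\qquad m:=N-r(n-1),\qquad K:=D_m\,D_n^{\,r}.
\]
\end{definition}

Since $n-1<2/q$, the integer $m$ satisfies
\begin{equation}\label{eq:m}
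 qm>qN-2r>0.
\end{equation}
We denote rounding to the nearest integer by $[x]:=\lfloor x+\frac12\rfloor$ and apply it to vectors componentwise.

\begin{lemma}\label{la:K}
The kernel from Definition~\ref{def:K} satisfies:
\begin{enumerate}
\item[(i)] $K(t)=\sum_{\nu=0}^{N-1}w_\nu\e^{2\pi i\nu t}$ with $0\le w_\nu\le1/m$, and $K(0)=1$;
\item[(ii)] $|K(t)|\le c_{[t/q]}$ for $|t|\le\frac12$, where $c_0:=1$ and $c_k:=\e^{1-r}/(4qmk^2)$ for $k\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The frequencies of $K$ run from $0$ to $m-1+r(n-1)=N-1$.
The coefficients of $D_n^r$ are nonnegative and add up to one, and each $w_\nu$ is $1/m$ times a sum of some of them.
This gives (i), and $|K|\le1$ gives (ii) for $k:=[t/q]=0$.

For $k\ne0$ we have $(|k|-\frac12)q\le|t|\le\frac12$.
By concavity, $\sin\pi x\ge2\sqrt2\,x$ on $[0,\frac14]$ and $\sin\pi x\ge2x$ on $[0,\frac12]$.
The first bound at $x=q/2$ for $|k|=1$, and the second at $x=|t|$ for $|k|\ge2$, show that $|\sin\pi t|\ge\sqrt2\,q|k|$.
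Summing the geometric series, we get
\[
 |D_m(t)|\le\frac1{m|\sin\pi t|}\le\frac1{\sqrt2\,qm|k|},\qquad
 |D_n(t)|\le\frac1{n|\sin\pi t|}\le\frac1{\sqrt8\,|k|}<\frac1{\e}.
\]
Thus $|D_m(t)D_n(t)|\le1/(4qmk^2)$, and each of the other $r-1$ factors is at most $1/\e$ in modulus.
\end{proof}

\begin{lemma}\label{la:gersh}
With $r$ and $m$ as in Definition~\ref{def:K}, we have
\[
 \smin(\bs A)^2\ge m^d\left(2-\exp\Big(\frac{\pi^2}{12}\cdot\frac{d\,\e^{1-r}}{qm}\Big)\right).
\]
\end{lemma}

\begin{proof}
Let $\bs W$ be the diagonal matrix with the entries $w_{\nu_1}\cdots w_{\nu_d}\in[0,m^{-d}]$.
The Hermitian matrix $\bs G:=\bs A\bs W\bs A^*$ satisfies
\[
 \bs u^*\bs G\bs u\le m^{-d}\|\bs A^*\bs u\|_2^2\quad(\bs u\in\C^M),\qquad
 G_{j\ell}=\prod_{s=1}^dK\big((\bs t_j-\bs t_\ell)_s\big),\qquad G_{jj}=1.
\]
Fix $j$ and let $\bs x_\ell\in[-\frac12,\frac12)^d$ represent $\bs t_j-\bs t_\ell$.
The integer vectors $[\bs x_\ell/q]$, $\ell=1,\dots,M$, are distinct, since two points with the same rounded value differ by less than $q$ in every coordinate.
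Lemma~\ref{la:K}~(ii) therefore yields
\begin{equation}\label{eq:key}
 \sum_{\ell=1}^M|G_{j\ell}|\le\sum_{\bs k\in\Z^d}c_{k_1}\cdots c_{k_d}
 =\Big(\sum_{k\in\Z}c_k\Big)^d
 =\Big(1+\frac{\pi^2}{12}\cdot\frac{\e^{1-r}}{qm}\Big)^d=:R.
\end{equation}
By Gershgorin's theorem, every eigenvalue of $\bs G$ is at least $1-(R-1)$.
Hence $\smin(\bs A)^2\ge m^d(2-R)$, and $1+x\le\e^x$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:main}
If $qN\ge4+2\log d$, then the matrix \eqref{eq:A} satisfies
\[
 \smin(\bs A)\ge\frac12\left(N-\frac{2+2\log d}{q}\right)^{d/2}.
\]
\end{thm}

\begin{proof}
Take the integer $r=\log d+\theta$ with $0<\theta\le1$, so that $r\ge1$ and $2r\le2+2\log d<qN$.
From \eqref{eq:m} and the convexity of $\e^{-\theta}$ on $[0,1]$, we obtain
\[
 qm>4-2\theta\ge4\e^{-\theta}=4d\,\e^{-r}.
\]
The exponential in Lemma~\ref{la:gersh} is thus at most $\exp(\pi^2\e/48)<\exp(0.559)<\frac74$.
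Consequently $\smin(\bs A)^2\ge m^d/4$, and $m>N-(2+2\log d)/q$ by \eqref{eq:m}.
\end{proof}

\begin{corollary}\label{cor:KNS}
Condition \eqref{eq:KNScond} implies $\smin(\bs A)\ge\frac12(N/5)^{d/2}$, and in particular \eqref{eq:KNSbound}.
\end{corollary}

\begin{proof}
The condition gives $qN>4+2\log d$ and $2+2\log d<\frac\pi4\,qN$.
As $1-\frac\pi4>\frac15$, Theorem~\ref{thm:main} shows
\[
 \smin(\bs A)\ge\frac12\Big(\frac N5\Big)^{d/2}\ge\frac1{\sqrt2}\Big(\frac N{10}\Big)^{d/2}.
\]
This exceeds the right-hand side of \eqref{eq:KNSbound} because $\sqrt2/(3\e^2)<1/10$.
\end{proof}

\section{Further results}\label{sec:further}

Together with the known upper bound for $\smax(\bs A)$, our estimates control the condition number.
The kernel with $r=1$ also covers linearly growing separation, where box minorants give better constants \cite[Thm.~2.3]{Li24}.

\begin{thm}\label{thm:cond}
Let $\bs A$ be the matrix \eqref{eq:A}.
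\begin{enumerate}
\item[(i)] If \eqref{eq:KNScond} holds, then $\cond(\bs A)\le2\,(5/2)^d$.
\item[(ii)] If $d\ge2$ and $qN\ge4d$, then $\smin(\bs A)\ge N^{d/2}/\sqrt3$ and $\cond(\bs A)<2$.
\end{enumerate}
\end{thm}

\begin{proof}
In (i) we have $qN>4$, so Theorem~\ref{thm:known}~(ii) gives $\smax(\bs A)\le(5N/4)^{d/2}$, and Corollary~\ref{cor:KNS} applies.

For (ii), take $r=1$.
Then \eqref{eq:m} gives $qm>4d-2\ge3d$ and, with Bernoulli's inequality, $(m/N)^d\ge(1-\frac1{2d})^d\ge\frac12$.
Lemma~\ref{la:gersh} yields $\smin(\bs A)^2\ge\frac12(2-\e^{\pi^2/36})N^d>N^d/3$.
Finally, $\smax(\bs A)^2\le\e^{1/4}N^d$ by Theorem~\ref{thm:known}~(ii), and $3\e^{1/4}<4$.
\end{proof}

\begin{remark}
For $d\ge2$, even $N$ and $qN>4d$, the bound $\smin(\bs A)>0.9\,N^{d/2}$ is stated in \cite[Thm.~4.2]{KNS21}.
This constant is too large.
For $d=2$, $L=11$ and $N=98$, the grid in Theorem~\ref{thm:known}~(iii) has $qN>8$ and $\smin(\bs A)=88<0.9\cdot98$.
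The main theorem of \cite{KNS21} does not depend on that statement.
\end{remark}

Grids also indicate how much room is left in Theorem~\ref{thm:main}.
If $L$ divides $N+1$ in Theorem~\ref{thm:known}~(iii), then $\smin(\bs A)=(N+1-1/q)^{d/2}$.
A loss of order $1/q$ in the bandwidth is therefore unavoidable in a bound valid for all dimensions.
We do not decide whether the additional factor $\log d$ is necessary.

\end{document}
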